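# Training and Testing on the Same Data: Exact Limits and the Optimality of Sample-Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst with one dataset must often both choose a model and report how well it performs. Sample-splitting divides the data between these tasks, and many methods aim to recover the apparent waste. I bound what any method can recover when the learner is not assumed to converge. For choosing among a growing number of classifiers, nothing can be recovered in the worst case. Every procedure that selects as well as empirical risk minimization on $m$ of the $n$ observations has mean squared error and confidence interval length at least those of a test set of size $n-m$, including the constant. The proof uses a prior worth a negative number of observations. If the analyst may deploy a lottery over models, some data can be reused. Repeated cross-fitting is then optimal among all procedures for two or three folds, and within a factor $9/8$ of optimal for any number of folds. The effective training and test sizes can sum to $3n/2$ and no more. The trade-off persists for unrestricted classifiers, and the gain from lotteries vanishes for lower confidence bounds at high confidence.

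## 1 Introduction

An analyst who builds a predictive model usually has one dataset and two jobs for it:

1. find a good model, and
2. measure how good it is.

Sample-splitting gives $m$ observations to the first job and $n-m$ to the second. This looks wasteful. Fava (2025) shows that the waste is avoidable if the fitted model converges to some limit. In that case $K$-fold cross-fitting trains on $n(K-1)/K$ observations and is as precise as a fresh test set of size $n$. With many folds, each observation is used almost twice.

Convergence is hard to verify, and it is doubtful when many models are close competitors. Without it, cross-fitting can be much less precise (Du et al., 2026). This leaves open whether the loss is a defect of cross-fitting or a limit on what the data can do. An analyst could change both steps. She could randomize or stabilize the learner, prefer models that are easy to evaluate, or correct for selection. I give lower bounds that cover all such procedures.

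As a running example, consider an agency with $N$ candidate rules for classifying households as poor. It has $n$ labeled households, and it must adopt one rule and report its accuracy. A natural benchmark adopts the rule with the fewest errors on $m$ households. The agency may use any procedure, provided it finds a nearly best rule whenever the benchmark does. How precise can its report be?

I make three contributions. First, I show that the best worst-case precision is asymptotically that of a test set of $n-m$ households. Sample-splitting is therefore minimax, with the exact constant, over all ways of selecting and evaluating a rule. For a fixed training fraction, this holds however slowly $N$ grows.

Second, I allow the analyst to deploy a lottery over models, which is what cross-fitting evaluates. Lotteries help, and repeated cross-fitting obtains all or nearly all of the possible gain. Adding the effective training and test sizes gives a simple summary. A dataset can be used once for a single model and one and a half times for a lottery. Using it twice requires an assumption such as convergence.

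Third, I show that lotteries give no first-order gain when performance must be certified at a high confidence level.

Section 1.1 discusses earlier work, and Section 2 gives the setup. Section 3 treats single models, Section 4 treats lotteries, and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Related Work

The efficiency of data splitting has been studied since Cox (1975). Fithian, Sun and Taylor (2014) show that tests based on it are typically inadmissible. Alternatives include their data carving, randomized selection (Tian and Taylor, 2018), and inference on winners (Andrews, Kitagawa and McCloskey, 2024). Kivaranovic and Leeb (2020) show that carved intervals are shorter than split intervals, and that their length can approach the split length. Rinaldo, Wasserman and G'Sell (2019) describe a trade-off between prediction and inference by comparing splitting with non-splitting methods. These papers analyze particular selection rules or classes of methods. I optimize over the selection rule and the inference together, and require only unconditional coverage.

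A second literature studies cross-validation. Central limit theorems hold under stability, convergence or locality conditions (Bayle et al., 2020; Austern and Zhou, 2025; Fava, 2025, 2026). Nachum, Urbanke and Weinberger (2026) give lower bounds on its error for empirical risk minimizers. The closest work to Section 4 is Du et al. (2026). They show that the worst-case variance factor of cross-validation with many repetitions is $K(1-1/K)^{K-1}$. They also show that its intervals must be widened by $\sqrt K$ at small levels. Their results concern the cross-validation estimator, while my lower bounds apply to every estimator and every competitive choice of the deployed model.

Impossibility results of a different kind appear in Luo and Barber (2024), for black-box tests of an algorithm's risk. Gastpar et al. (2024) show that learning and estimating the error can conflict in overparameterized problems. I study a regime where both tasks are feasible and find the exchange rate between them.

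The proofs borrow several ideas. Selection leaves a posterior unchanged (Dawid, 1994), a fact used for minimax estimation after selection by Sackrowitz and Samuel-Cahn (1986). A posterior variance can exceed the sampling variance when the marginal density is locally log-convex (Efron, 2011). The sparse priors of Section 4 come from signal detection and classification (Ingster, 1997; Jin, 2009). To my knowledge, the lower bounds in Theorems 3.1, 4.1 and 4.2 are new.

## 2 Setup

The data $D=(W_i)_{i=1}^n$ are iid from $P\in\mathcal P$, and $D_m$ denotes the first $m$ observations. Each model $\eta\in H$ has a known score $f_\eta$. Its performance is $\theta_\eta=Pf_\eta$, and larger is better. Let $\sigma^2$ be the supremum of $\operatorname{Var}_P f_\eta(W)$ over $P$ and $\eta$. The problem may change with $n$.

**Example 1 (Choosing a classifier).** There are $N$ classifiers, and $W\in\{0,1\}^N$ records which of them are correct on an observation. Here $H=\{1,\dots,N\}$, $f_j(w)=w_j$, $\mathcal P$ contains all distributions, and $\sigma^2=1/4$.

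**Example 2 (Linear scores).** Let $W\sim\mathcal N(\mu,I_{N+1})$ with $\mu$ unrestricted, and let $H$ be the unit sphere of $\mathbb R^N$. For a fixed $\varepsilon\in(0,1]$,
$$f_\eta(w)=\sqrt{1-\varepsilon}\,w_0+\sqrt\varepsilon\sum_{j=1}^N\eta_jw_j .$$
Then $\sigma^2=1$, and $\varepsilon$ is the share of the score variance that depends on the model.

**Example 3 (Unrestricted classification).** An observation is $(Y,X)\in\{-1,1\}\times\mathbb R^N$, with any distribution. The set $H$ contains all measurable classifiers, $\theta_\eta=P(Y=\eta(X))$, and $\sigma^2=1/4$.

A *procedure* is any measurable, possibly randomized, map from $D$ to a deployed object $\hat\eta$ and a report on $\theta_{\hat\eta}$. The report is an estimate $\hat\theta$ or an interval $\widehat{\rm CI}$. There are two kinds of deployment.

- **Single model:** $\hat\eta$ is an element of $H$.
- **Lottery:** $\hat\eta$ is a distribution on $H$, a new model is drawn for each future case, and $\theta_{\hat\eta}=\int\theta_\eta\,d\hat\eta(\eta)$.

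For sample averages, the estimand of Fava (2025) is the performance of the uniform lottery over the fitted models.

I measure evaluation by
$${\rm MSE}_n=\sup_{P\in\mathcal P}\mathbb E_P(\hat\theta-\theta_{\hat\eta})^2 ,$$
and call $\sigma^2/{\rm MSE}_n$ the *effective test size*. I measure learning against a benchmark $\mathcal A(D_m)$, an algorithm trained on $m$ observations. If a procedure performs as well as the benchmark, I call $m$ its *effective training size*. Some learning requirement is needed, since a model chosen without the data has effective test size $n$.

Sample-splitting deploys $\mathcal A(D_m)$ itself and has ${\rm MSE}_n\le\sigma^2/(n-m)$ in every problem.

## 3 Optimality of Sample-Splitting

### 3.1 Main Result

Consider Example 1 with a single deployed model. The benchmark ${\rm ERM}_m$ chooses a classifier with the fewest errors on $D_m$, with ties broken in any way. Define
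$$R_P(\hat\eta)=\max_j\theta_j-\mathbb E_P\theta_{\hat\eta},\qquad r_n=\min\left\{1,\sqrt{\log N/n}\right\}.$$
The first quantity is the regret. The second is the usual scale of worst-case regret among $N$ classifiers.

**Assumption 3.1.** For every sequence $(P_n)$ with $R_{P_n}({\rm ERM}_m)=o(r_n)$, the procedure has $R_{P_n}(\hat\eta)=o(r_n)$.

This asks little. The procedure need not resemble the benchmark, and it may do anything where the benchmark fails. When $\log N\ge n$, it only has to be consistent whenever the benchmark is.

**Theorem 3.1 (Sample-splitting is exactly minimax).** *Let Assumption 3.1 hold, and let $b\ge n-m$ be integers with $br_n^2\to\infty$ and $\limsup b/n<1$. Then every estimator satisfies*
$$\liminf_{n\to\infty}\;4b\,{\rm MSE}_n\ge1,$$
*and every random interval satisfies*
$$\inf_{P}P\big(\theta_{\hat\eta}\in\widehat{\rm CI}\big)\le2\Phi\Big(\sqrt b\,\sup_P\mathbb E_P|\widehat{\rm CI}|\Big)-1+o(1).$$

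Take $b=n-m$. The first bound is the mean squared error of the holdout average. The second says that uniform asymptotic coverage $1-\alpha$ requires a worst-case expected length of at least
$$(1-o(1))\,\frac{z_{1-\alpha/2}}{\sqrt{n-m}}.$$
This is the length of the holdout interval $\hat\theta\pm z_{1-\alpha/2}/(2\sqrt{n-m})$. Sample-splitting attains both bounds.

If $m/n\to p\in(0,1)$, the conditions reduce to $N\to\infty$. The theorem also covers $m/n\to1$, provided $n-m\to\infty$ and $n/(n-m)=o(\log N)$. The next result gives the rate in all regimes, including training on the whole sample.

**Corollary 3.1 (Optimal rate).** *Let $N\to\infty$ and $1\le m\le n$, and put $v_n=\min\{(n-m)^{-1},r_n^2\}$. Every procedure satisfying Assumption 3.1 has $\liminf{\rm MSE}_n/v_n>0$, and some such procedure has ${\rm MSE}_n=O(v_n)$.*

The better of a holdout and a union bound is therefore always rate optimal. In particular, no rule that selects as well as full-sample empirical risk minimization can be evaluated uniformly at the $\sqrt n$ rate.

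### 3.2 A Prior Worth a Negative Number of Observations

A prior proportional to $[\theta(1-\theta)]^{k/2}$ acts like $k$ extra observations. The proof draws the accuracies independently from, essentially,
$$\pi(\theta)\propto[\theta(1-\theta)]^{-k/2}$$
on an interval ending at $1/2$, with $k$ slightly below $m$. Good classifiers are rare under this prior. Away from the endpoints, it cancels the information in $k$ observations.

Most classifiers sit at the lower endpoint and are easy to evaluate. The benchmark avoids them, because $m-k$ observations' worth of information is enough to find a nearly best classifier. Assumption 3.1 forces the procedure to avoid them too.

The number of classifiers is set so that, with high probability, none has a posterior near the upper endpoint. Every acceptable choice then has a nearly normal posterior with variance $1/\{4(n-k)\}$. Selection does not change that posterior, so no estimator can do better. Letting $k$ approach $m$ gives the theorem.

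## 4 Lotteries and Cross-Fitting

### 4.1 Mean Squared Error

A lottery averages the uncertainty about several models, so Theorem 3.1 does not apply to it. Consider cross-fitting with infinitely many repetitions. It deploys $\mathcal A$ trained on a uniformly random ordered subsample of size $m$, and it reports the average of the corresponding holdout means.

Let $f^\circ=f_{\mathcal A(D_m)}-Pf_{\mathcal A(D_m)}$ be the centered fitted score. Define the *instability* of the learner as
$$\iota_P=\mathbb E\,\|f^\circ-\mathbb Ef^\circ\|_{L^2(P)}^2 .$$
The convergence and moment conditions of Fava (2025) imply $\iota_P\to0$.

**Proposition 4.1 (Error of repeated cross-fitting).** *Let $\kappa(p)=\max_{d\in\{0,1,\dots\}}(d+1)p^d$ and $m\le n-2$. For every learner and every $P$,*
$$n\,\mathbb E_P(\hat\theta-\theta_{\hat\eta})^2\le\sigma^2+\Big\{\kappa\Big(\frac m{n-1}\Big)-1\Big\}\iota_P .$$

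Since $\iota_P\le\sigma^2$ and $\kappa(1-1/K)=K(1-1/K)^{K-1}$, this is the bound of Du et al. (2026) with the role of instability made explicit. The next theorem shows that no other procedure does much better. Define
$$\underline\kappa(p)=\max\Big\{1,\;2p,\;\frac1{e(1-p)}\Big\}.$$

**Assumption 4.1.** $\limsup_n\sup_P\big(\mathbb E_P\theta_{\mathcal A(D_m)}-\mathbb E_P\theta_{\hat\eta}\big)\le0$.

The procedure may thus fall short of the benchmark by any vanishing amount.

**Theorem 4.1 (Lower bound for lotteries).** *Let $m/n\to p\in(0,1)$ and $c<\underline\kappa(p)$. In each of Examples 2 and 3, there are dimensions $N_n$ and learners $\mathcal A_n$ such that every lottery procedure satisfying Assumption 4.1 obeys the corresponding bound:*

1. *In Example 2, $\liminf n\,{\rm MSE}_n\ge1-\varepsilon+\varepsilon c$.*
2. *In Example 3, $\liminf 4n\,{\rm MSE}_n\ge2c/\pi$.*

The deployed lottery may use any models in $H$, including ones the benchmark would never produce. The theorem has four consequences.

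First, $\underline\kappa(p)=\kappa(p)$ for $p\le2/3$. Repeated cross-fitting with two or three folds is thus minimax among all procedures, in the worst case over learners. The ratio $\kappa/\underline\kappa$ is $9/8$ for four folds. For $K\ge5$ it is $e(1-1/K)^{K-1}$, which is below $9/8$ and decreases to one.

Second, $p+1/\underline\kappa(p)\le3/2$ for all $p$. No method can guarantee, for every learner, effective training and test sizes that sum to more than $(3/2+o(1))n$. Repeated two-fold cross-fitting attains this total.

Third, every learner in Example 2 has $\iota_P\le\varepsilon$. For $p>1/2$, allowing any fixed amount of instability therefore rules out full-sample precision for every procedure. For $1/2<p\le2/3$, the optimal variance factor is exactly $1+(2p-1)\varepsilon$.

Fourth, allowing arbitrary classifiers does not remove the trade-off. In Example 3, the effective test size that can be guaranteed for every learner is asymptotically at most $(\pi e/2)(n-m)$.

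### 4.2 Certifying Performance

An analyst often needs a lower confidence bound $\hat L$ for $\theta_{\hat\eta}$. In Example 1, the holdout bound at level $\alpha$ falls below the truth by $\{z_{1-\alpha}+O_P(1)\}/(2\sqrt{n-m})$. For small $\alpha$, lotteries cannot improve on this gap.

**Theorem 4.2 (No gain at high confidence).** *Let $m/n\to p\in(0,1)$ and $\delta\in(0,1)$. For every sufficiently small $\alpha$, there is a fixed $N$ for which the following holds in Example 1. Suppose a lottery procedure satisfies*
$$\sup_P\big(\mathbb E_P\theta_{{\rm ERM}_m}-\mathbb E_P\theta_{\hat\eta}\big)\le o(n^{-1/2}),\qquad\limsup_n\sup_PP(\hat L>\theta_{\hat\eta})\le\alpha .$$
*Then*
$$\liminf_n\sup_PP\left(\theta_{\hat\eta}-\hat L\ge(1-\delta)\frac{z_{1-\alpha}}{2\sqrt{n-m}}\right)\ge1-\delta .$$

Sequential methods evaluate each block of data with a model trained on earlier blocks, and can reach nearly full-sample precision (Luedtke and van der Laan, 2016; Du et al., 2026). Theorem 4.2 shows that they must pay for it in the quality of the lottery they certify.

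### 4.3 Comparison of Procedures

Table 1 collects the results for the training fraction $p=1-1/K$. The upper bounds hold in every problem. The lower bounds come from Example 1 for a single model, and from Example 2 with $\varepsilon=1$ for a lottery.

**Table 1: Worst-case variance factor $n\,{\rm MSE}_n/\sigma^2$**

| $K$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Single model: optimum, attained by splitting | 2 | 3 | 4 | 5 | 10 | 20 |
| Lottery: lower bound for all procedures | 1 | 1.33 | 1.50 | 1.84 | 3.68 | 7.36 |
| Lottery: repeated cross-fitting | 1 | 1.33 | 1.69 | 2.05 | 3.87 | 7.55 |

## 5 Conclusion

Sample-splitting can be improved at particular distributions, but for selecting one of many models its worst-case guarantee is optimal. When lotteries are acceptable, repeated cross-fitting captures all or nearly all of the available gain. Uniformly better guarantees require restrictions on the learner or the distribution.

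These are worst-case results, and the hard distributions change with $n$. Theorem 4.1 also uses dimensions much larger than $n$. I have not found the exact lottery constant for $p>2/3$, and I do not know whether the factor $2/\pi$ for unrestricted classification can be removed.

## Appendix A: Proofs and Extra Definitions

Once a prior is specified, $\mathbb P$ and $\mathbb E$ refer to the joint law of parameters and data. Conditioning on $D$ includes the procedure's random seed, which does not affect posteriors.

### A.1 Proofs and Extra Definitions of Section 3

Fix $\delta\in(0,1/6)$. Fix $\gamma>0$ small enough that $a=(1+\gamma)b\le n$ for large $n$. Define
$$L=\frac{r_n\sqrt a}2,\qquad\psi(y)=a\log\cosh\frac y{\sqrt a},\qquad w(y)=\min\{y,1\}.$$
Then $L\to\infty$ and $L\le\sqrt a/2$. Since $\psi''(y)=1-\tanh^2(y/\sqrt a)$, on $[0,L]$ we have
$$\tfrac34\le1-\tfrac{y^2}a\le\psi''(y)\le1,\qquad\tfrac34y\le\psi'(y)\le y,\qquad\tfrac38y^2\le\psi(y)\le\tfrac12y^2.\tag{A.1}$$
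A classifier of *type* $y\in[0,L]$ has accuracy
$$\theta(y)=\frac12-\frac{\psi'(y)}{2\sqrt a}=\frac{e^{-y/\sqrt a}}{2\cosh(y/\sqrt a)}.\tag{A.2}$$
For real $x$, let $Q_x$ be the law on $[0,L]$ with density proportional to $w(y)e^{xy-\psi(y)}$.

**Lemma A.1.** *There is $B\ge1$, depending only on $\delta$, such that for all $x\in[B,L/B]$ the law of $\psi'(y)-x$ under $Q_x$ is within $\delta$ of $\mathcal N(0,1)$ in total variation.*

*Proof.* It suffices to prove convergence in total variation along every sequence of $(a,L,x)$ with $x\to\infty$, $x/L\to0$ and $L\le\sqrt a/2$.

Let $y_0$ solve $\psi'(y_0)=x$. By (A.1), $x\le y_0\le4x/3$. Hence $y_0\to\infty$, $L-y_0\to\infty$ and $y_0/\sqrt a\to0$. The density of $v=y-y_0$ is proportional to
$$w(y_0+v)\exp\{-\psi(y_0+v)+\psi(y_0)+xv\}\,\mathbb I(0\le y_0+v\le L).$$
By (A.1), this function is at most $e^{-3v^2/8}$ and converges to $e^{-v^2/2}$ uniformly on compact sets. The density of $v$ therefore converges to the standard normal density uniformly on compact sets.

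The map $v\mapsto\psi'(y_0+v)-x$ is increasing, vanishes at zero, and has derivative tending to one uniformly on compact sets. The density of its image thus converges pointwise to the normal density, and Scheffé's lemma applies. ∎

**The prior.** Put $C_B=\int_0^\infty e^{(B+1)y-3y^2/8}\,dy\ge1$ and $\lambda=\delta/(2C_B)$. Define a measure on $[0,L]$ by
$$\Lambda(dy)=\lambda\sqrt{n/a}\;w(y)\exp\Big\{\frac{n-a}a\,\psi(y)\Big\}\,dy .$$
Since $nL^2/a=nr_n^2/4\le(\log N)/4$, its total mass satisfies
$$\lambda(L-1)\le|\Lambda|\le N^{1/8}\sqrt{\log N}.$$
The condition $br_n^2\to\infty$ implies $N\to\infty$. For large $n$, the integer $N'=\lceil|\Lambda|\rceil$ thus satisfies $N'\le N$ and $1\le N'/|\Lambda|\le2$.

Draw types $y_1,\dots,y_{N'}$ independently from $\Lambda/|\Lambda|$. Given the types, the first $N'$ coordinates of $W$ are independent Bernoulli variables with means $\theta(y_j)$. The other coordinates copy the first, and I identify those classifiers with the first one.

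Let $T_j^{(k)}$ be the number of errors minus the number of successes of classifier $j$ on $D_k$, and let $x_j^{(k)}=T_j^{(k)}/\sqrt a$. Let $\pi_k$ be the mass function of a sum of $k$ independent fair signs, so that $\pi_k\le k^{-1/2}$. By (A.2), with $x=T/\sqrt a$,
$$\mathbb P\big(T_j^{(k)}=T\mid y_j=y\big)=\pi_k(T)\,e^{xy-(k/a)\psi(y)}.$$
Writing $\rho_k=(k-n+a)/a$, it follows that
$$N'\,\mathbb P\big(T_j^{(k)}=T,\ y_j\in dy\big)=\frac{N'}{|\Lambda|}\,\lambda\sqrt{n/a}\;\pi_k(T)\,w(y)\,e^{xy-\rho_k\psi(y)}\,dy.\tag{A.3}$$
In particular, $\rho_n=1$. Given $D$, the types are therefore independent with laws $Q_{x_j^{(n)}}$.

**Lemma A.2.** *Fix $A\ge1$, and let $j$ range over $1,\dots,N'$. For large $n$, $k\in\{n-b,n\}$ and all $t\ge0$,*
$$\mathbb E\,\#\{j:x_j^{(k)}\le A,\ y_j\ge t\}\le2\lambda\sqrt{n/k}\int_t^\infty e^{(A+1)y-3\rho_ky^2/8}\,dy.\tag{A.4}$$
*Moreover, for large $n$,*
$$\mathbb E\,\#\{j:x_j^{(n-b)}\le A\}\ge\lambda(A-1)/5.\tag{A.5}$$

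*Proof.* For $y>0$ and $a\ge1$, monotonicity gives
$$\sum_{T\in\mathbb Z,\ T\le A\sqrt a}e^{Ty/\sqrt a}\le\sqrt a\int_{-\infty}^{A+1}e^{xy}\,dx=\frac{\sqrt a\,e^{(A+1)y}}y .$$
Sum (A.3) over $T$, and use $\pi_k\le k^{-1/2}$, $w(y)\le y$ and (A.1). This proves (A.4).

For (A.5), let $k=n-b$ and $\rho=\rho_k=\gamma/(1+\gamma)$. For $x\in[1,A]$ and large $n$, the interval $[x/\rho,x/\rho+1]$ lies in $[1,L]$. Integrating over it gives
$$\int_0^Lw(y)e^{xy-\rho\psi(y)}\,dy\ge e^{x^2/(2\rho)-1/2}.$$
Since $k/n$ is bounded away from zero, the relevant $T=x\sqrt a$ are $O(\sqrt k)$. The de Moivre–Laplace local limit theorem gives, uniformly over such $T$ with the parity of $k$,
$$\pi_k(T)=(1+o(1))\sqrt{\frac2{\pi k}}\;e^{-ax^2/(2k)}.$$
The inequality $a\le n$ is equivalent to $a/k\le1/\rho$, so the product of the two exponentials is at least $e^{-1/2}$. For $A>1$, there are $(1+o(1))(A-1)\sqrt a/2$ such values of $T$. By (A.3), the expected count is at least $(1-o(1))\lambda(A-1)/\sqrt{2\pi e}$, and $\sqrt{2\pi e}<5$. ∎

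**Proof of Theorem 3.1.** The proof has four steps.

*Step one: the benchmark finds a good classifier.* Let $J$ be the choice of ${\rm ERM}_{n-b}$, which minimizes $x_j^{(n-b)}$. By (A.5) and independence,
$$\mathbb P\big(x_J^{(n-b)}>A\big)\le e^{-\lambda(A-1)/5}$$
for large $n$. For fixed $A$, (A.4) shows that $\limsup_n\mathbb P(x_J^{(n-b)}\le A,\ y_J\ge t)$ tends to zero as $t\to\infty$. Hence $y_J$ is bounded in probability.

Since $y_J\le L$ and $L\to\infty$, we get $\mathbb Ey_J=o(L)$. By (A.1) and (A.2), this is equivalent to $\mathbb E(1/2-\theta_J)=o(r_n)$.

Given $D_m$, the posterior mean of each accuracy is the same increasing function of that classifier's number of successes. Thus ${\rm ERM}_m$ maximizes prior expected accuracy among all rules based on $D_m$. Because $m\ge n-b$,
$$\mathbb E\big(1/2-\theta_{{\rm ERM}_m}\big)\le\epsilon_nr_n\quad\text{for some positive }\epsilon_n\to0.\tag{A.6}$$

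*Step two: so does the procedure.* All accuracies lie in $[1/2-r_n/4,\,1/2]$. By (A.6) and Markov's inequality, the set
$$\mathcal P_n=\{P:R_P({\rm ERM}_m)\le\sqrt{\epsilon_n}\,r_n\}$$
has prior probability tending to one. Applying Assumption 3.1 to a sequence of near-maximizers gives $\sup_{\mathcal P_n}R_P(\hat\eta)=o(r_n)$. The prior mean of $R_P(\hat\eta)$ is therefore $o(r_n)$.

Also, (A.6) implies $\mathbb E(1/2-\max_j\theta_j)=o(r_n)$. Adding the two gives $\mathbb E(1/2-\theta_{\hat\eta})=o(r_n)$, that is,
$$\mathbb Ey_{\hat\eta}=o(L).\tag{A.7}$$

*Step three: the selected posterior is nearly normal.* Let $\hat x=x_{\hat\eta}^{(n)}$. Given $D$, the law of $y_{\hat\eta}$ is $Q_{\hat x}$. Taking $k=n$, $A=B$ and $t=0$ in (A.4) gives
$$\mathbb P(\hat x\le B)\le2\lambda C_B=\delta .$$
For large $n$, Lemma A.1 and $y\ge\psi'(y)$ give $Q_{L/B}(y\ge L/B)\ge1/2-\delta\ge1/3$. The family $Q_x$ has monotone likelihood ratio, so the same bound holds for all $x\ge L/B$. By (A.7),
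$$\mathbb P(\hat x\ge L/B)\le3\,\mathbb P(y_{\hat\eta}\ge L/B)\le3B\,\mathbb Ey_{\hat\eta}/L\to0 .$$
With probability at least $1-\delta-o(1)$, Lemma A.1 therefore applies at $\hat x$. On that event, the posterior law of
$$Z=2\sqrt a\,(1/2-\theta_{\hat\eta})-\hat x$$
is within $\delta$ of $\mathcal N(0,1)$ in total variation.

*Step four: the bounds.* Let $G(u)=2\Phi(u)-1$, which is concave on $[0,\infty)$. The event $\theta_{\hat\eta}\in\widehat{\rm CI}$ places $Z$ in a data-determined interval of length $2\sqrt a\,|\widehat{\rm CI}|$. Its standard normal mass is at most $G(\sqrt a\,|\widehat{\rm CI}|)$. By Jensen's inequality,
$$\mathbb P\big(\theta_{\hat\eta}\in\widehat{\rm CI}\big)\le G\big(\sqrt a\,\mathbb E|\widehat{\rm CI}|\big)+2\delta+o(1),\tag{A.8}$$
where the $o(1)$ does not depend on the interval. Bound the left side below by the infimum over $P$, and the expected length above by its supremum. Since $\sup_u\{G(\sqrt{1+\gamma}\,u)-G(u)\}\to0$ as $\gamma\to0$, letting $\delta,\gamma\to0$ proves the second claim.

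Applying (A.8) to $\hat\theta\pm u/(2\sqrt a)$ gives
$$\mathbb P\big(2\sqrt a\,|\hat\theta-\theta_{\hat\eta}|>u\big)\ge1-G(u)-2\delta-o(1).$$
Multiply by $2u$ and integrate over $[0,U]$:
$$(1+\gamma)\liminf 4b\,{\rm MSE}_n\ge\int_0^U2u\{1-G(u)\}\,du-2\delta U^2 .$$
Let $\delta\to0$, then $U\to\infty$, then $\gamma\to0$. The integral tends to one, which proves the first claim. ∎

**Proof of Corollary 3.1.** For the upper bound, deploy ${\rm ERM}_m$. Its holdout average has mean squared error at most $1/\{4(n-m)\}$. By Hoeffding's inequality and a union bound, its full-sample average has mean squared error at most $\min\{1,(1+\log2N)/(2n)\}$.

For the lower bound, suppose ${\rm MSE}_n/v_n\to0$ along a subsequence. Choose integers $b$ with $bv_n\to\infty$ and $b\,{\rm MSE}_n\to0$. When all classifiers coincide, the task is to estimate a binomial mean, so $n\,{\rm MSE}_n$ is bounded away from zero. Hence $b=o(n)$. Also $br_n^2\to\infty$, and eventually $b\ge n-m$. Theorem 3.1, applied along the subsequence, gives a contradiction. ∎

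### A.2 Proofs and Extra Definitions of Section 4

**Proof of Proposition 4.1.** Average the centered fitted score over the learner's seed and the order of its training set $S$. The Hoeffding decomposition of the result is
$$\sum_{T\subseteq S}g_{|T|}(w;D_T),$$
where each $g_d$ has mean zero in each argument, including $w$. We have $g_0=\mathbb Ef^\circ$, so $\|g_0\|^2\le\sigma^2-\iota_P$. Jensen's inequality gives $\sum_{d\ge1}\binom md\|g_d\|^2\le\iota_P$.

Averaging over splits yields $\hat\theta-\theta_{\hat\eta}=\sum_d\binom mdU_d$. Here $U_d$ is the average of $g_d(W_i;D_T)$ over $|T|=d$ and $i\notin T$. The $U_d$ are degenerate U-statistics of distinct orders, so they are orthogonal, and $\mathbb EU_d^2\le\|g_d\|^2/\binom n{d+1}$. The result follows from
$$\frac{n\binom md}{\binom n{d+1}}=(d+1)\frac{\binom md}{\binom{n-1}d}\le(d+1)\Big(\frac m{n-1}\Big)^d.\qquad∎$$

**Proof of Theorem 4.1.** I treat both examples together, starting with $\varepsilon=1$ in Example 2.

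*Reduction.* Let $W\sim\mathcal N(\mu,I_N)$, and let $P_0$ correspond to $\mu=0$. In Example 3, let $Y$ be an independent fair sign and $X=YW$. A lottery defines a function $F$ as follows.

- In Example 2, $F=\langle\bar\eta,W\rangle$, where $\bar\eta$ is the mean of the lottery.
- In Example 3, $F=Yh(X)$, where $h(x)\in[-1,1]$ is the mean prediction.

In both cases $P_0F=0$ and $P_0F^2\le1$. Put $\tau=P_\mu F$. Then $\theta_{\hat\eta}=\tau$ in Example 2 and $\theta_{\hat\eta}=(1+\tau)/2$ in Example 3. Let $\chi=1$ in Example 2 and $\chi=\sqrt{2/\pi}$ in Example 3. It suffices to find priors with
$$\liminf n\,\mathbb E\operatorname{Var}(\tau\mid D)\ge\chi^2c .$$

*The prior.* Fix $v>0$. Let $\nu$ be either the point mass at $\sqrt v$ or the uniform law on $\{\pm\sqrt v\}$. For independent $\zeta,\zeta'\sim\nu$, define $M(u)=\mathbb Ee^{u\zeta\zeta'}$, which equals $e^{uv}$ or $\cosh(uv)$. Put
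$$I=M(1)-1,\qquad s^2=M(1+1/n)-M(1),\qquad s_m^2=M'(m/n)/n .$$
Convexity gives $s_m\le s$, and $ns^2\to M'(1)$.

Fix $\beta\in(0,1/4)$ and let $\bar t=\beta/s$, which tends to infinity with $n$. Draw $t$ uniformly from $[\bar t/2,\bar t]$. Given $t$, draw the $\mu_j$ independently. With probability $t/\sqrt N$, set $\mu_j=\zeta_j/\sqrt n$ with $\zeta_j\sim\nu$. Otherwise set $\mu_j=0$.

In steps one to three, limits are taken as $N\to\infty$ with $n$ fixed, unless stated otherwise. None of the approximation bounds depends on the procedure.

*Step one: the posterior of $t$.* Define
$$\ell_{k,j}=\int\exp\Big\{\frac\zeta{\sqrt n}\sum_{i\le k}W_{ij}-\frac{k\zeta^2}{2n}\Big\}\,d\nu(\zeta).$$
Under $P_0$, these are iid across $j$ and form a martingale in $k$. They have mean one, second moment $M(k/n)$, and finite moments of all orders. Thus $\max_j|\ell_{n,j}-1|/\sqrt N\to0$ in probability.

The likelihood ratio of $t$ against $P_0$ is $\prod_j\{1+t(\ell_{n,j}-1)/\sqrt N\}$. By a Taylor expansion, its logarithm is
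$$t\Delta-t^2I/2+o_{P_0}(1),\qquad\Delta=N^{-1/2}\sum_j(\ell_{n,j}-1)\leadsto\mathcal N(0,I),$$
uniformly in $t\le\bar t$. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the law of the data given $t$ is contiguous to its law under $P_0$, and $\Delta\leadsto\mathcal N(tI,I)$ given $t$. Convergence in probability under $P_0$ therefore carries over to $\mathbb P$.

Up to a uniform factor $1+o_{\mathbb P}(1)$, the posterior density of $t$ is that of $\mathcal N(\Delta/I,1/I)$ truncated to $[\bar t/2,\bar t]$. As $n$ grows, $\Delta/I$ lies far from both endpoints with probability tending to one. Hence, if $N_n$ grows fast enough,
$$\mathbb P\big(\operatorname{sd}(t\mid D)\ge(1-\beta)I^{-1/2}\big)\to1\quad\text{as }n\to\infty.\tag{A.9}$$

*Step two: performance is nearly linear in $t$.* Let $d_j=\ell_{n+1,j}-\ell_{n,j}$, viewed as a function of coordinate $j$ of a new observation, with $D$ fixed. These functions are independent and centered under $P_0$. Norms and inner products below are in $L^2(P_0)$.

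The predictive density of a new observation given $(D,t)$, relative to $P_0$, is
$$q_t=\prod_j\Big(1+\frac{t\,\omega_jd_j}{\sqrt N}\Big),\qquad\omega_j=\Big\{1+\frac{t(\ell_{n,j}-1)}{\sqrt N}\Big\}^{-1}.$$
Thus $\mathbb E(\tau\mid D,t)=\langle F,q_t\rangle$. Let $\tilde q_t$ be the same product with each $\omega_j$ replaced by one. In probability and uniformly in $t\le\bar t$,
$$\max_j|\omega_j-1|\to0,\qquad\max_j\frac{\|d_j\|^2}N\to0,\qquad\hat s^2:=\frac1N\sum_j\|d_j\|^2\to s^2 .$$
By independence, $\langle q_t,\tilde q_t\rangle=\prod_j(1+t^2\omega_j\|d_j\|^2/N)$, and the squared norms have the analogous form. All three converge uniformly to $e^{t^2s^2}$. The event
$$E=\Big\{\hat s\le2s,\ \ \sup_{t\le\bar t}\|q_t-\tilde q_t\|\le1/n\Big\}$$
therefore has probability tending to one.

Expand $\tilde q_t=\sum_kt^ke_k$, where $e_k$ is the $k$th elementary symmetric polynomial in the $d_j/\sqrt N$. Orthogonality gives $\|e_k\|^2\le\hat s^{2k}/k!$. Also $\langle F,e_0\rangle=0$. Put $c_1=\langle F,e_1\rangle$. On $E$ we have $t\hat s\le2\beta$, so for an absolute constant $C$ and all $t\le\bar t$,
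$$\big|\mathbb E(\tau\mid D,t)-c_1t-R(t)\big|\le\frac1n,\qquad|c_1|\le2s,\qquad R(0)=0,\qquad|R'(t)|\le C\beta s,\tag{A.10}$$
where $R(t)=\sum_{k\ge2}t^k\langle F,e_k\rangle$.

The complement of $E$ contributes little. In Example 3, $|\tau|\le1$. In Example 2, $\omega_j\le2$ for large $N$, so $|\mathbb E(\tau\mid D,t)|\le2\bar t\hat s$. The mean $\mathbb E\hat s^2$ is bounded in $N$. By the Cauchy–Schwarz inequality, for $N$ large enough,
$$\mathbb E\big[\,|\mathbb E(\tau\mid D,t)|\,\mathbb I(E^c)\big]\le1/n.\tag{A.11}$$

*Step three: the benchmark.* Define
$$g_j=\int\zeta\exp\Big\{\frac\zeta{\sqrt n}\sum_{i\le m}W_{ij}-\frac{m\zeta^2}{2n}\Big\}\,d\nu(\zeta),\qquad\eta=g/|g| .$$
The benchmark outputs $\eta$ in Example 2 and $x\mapsto\operatorname{sign}\langle\eta,x\rangle$ in Example 3. Its value of $\tau$, denoted $\tau_{\mathcal A}$, is $\langle\eta,\mu\rangle$ in the first case and $2\Phi(\langle\eta,\mu\rangle)-1$ in the second.

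The law of large numbers and contiguity give $|g|^2/N\to M'(m/n)$. Given $t$, the variable $\langle g,\mu\rangle/\sqrt N$ has mean $tM'(m/n)/\sqrt n$ and variance $O(N^{-1/2})$. Hence $\langle\eta,\mu\rangle\to ts_m$ in probability, and $ts_m\le\beta$.

In Example 3, apply bounded convergence and $2\Phi(u)-1\ge\sqrt{2/\pi}\,(u-u^3/6)$ for $u\ge0$. In Example 2,
$$\mathbb E(\tau_{\mathcal A}\mid D_m,t)=\frac t{\sqrt{nN}\,|g|}\sum_j\frac{g_j^2}{1+t(\ell_{m,j}-1)/\sqrt N}$$
is nonnegative and converges in probability to $ts_m$, so Fatou's lemma applies. In both cases, for $N$ large enough,
$$\mathbb E(\tau_{\mathcal A}/t)\ge(1-\beta)\chi s_m.\tag{A.12}$$

*Step four: the bound.* Choose $N_n$ so that (A.9), (A.11) and (A.12) hold, and let $n\to\infty$. Assumption 4.1 holds uniformly in $\mu$, so it can be multiplied by $1/t$ and integrated over the prior. Since $1/t\le2s/\beta$,
$$\mathbb E(\tau/t)\ge(1-\beta)\chi s_m-o(s).$$
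Together with (A.10) and (A.11), this yields
$$\mathbb E\big[|c_1|\,\mathbb I(E)\big]\ge(1-\beta)\chi s_m-C\beta s-o(s).\tag{A.13}$$
On $E$, the law of total variance and (A.10) give
$$\operatorname{sd}(\tau\mid D)\ge\operatorname{sd}\big(\mathbb E(\tau\mid D,t)\mid D\big)\ge(|c_1|-C\beta s)_+\operatorname{sd}(t\mid D)-1/n .$$
Take expectations, and use (A.9), (A.13) and $|c_1|\le2s$ on $E$. By Jensen's inequality,
$$\liminf\sqrt{n\,\mathbb E\operatorname{Var}(\tau\mid D)}\ge\frac{1-\beta}{\sqrt I}\Big\{(1-\beta)\chi\sqrt{M'(p)}-2C\beta\sqrt{M'(1)}\Big\}.$$
As $\beta\to0$, the right side tends to $\chi\sqrt{M'(p)/I}$. For the two choices of $\nu$, the ratio $M'(p)/I$ equals
$$\frac{ve^{pv}}{e^v-1}\qquad\text{and}\qquad\frac{v\sinh(pv)}{\cosh v-1}.$$
These tend to $1$ and $2p$ as $v\to0$. The first exceeds $1/\{e(1-p)\}$ at $v=1/(1-p)$. Since $c<\underline\kappa(p)$, suitable $\nu$, $v$ and $\beta$ give the required bound.

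Finally, consider $\varepsilon<1$ in Example 2. Give $\mu_0$ an independent standard normal prior. Its contribution cancels in Assumption 4.1, and the observations of coordinate zero act as an independent seed in the argument above. The posterior factorizes, so
$$\operatorname{Var}(\theta_{\hat\eta}\mid D)=\frac{1-\varepsilon}{n+1}+\varepsilon\operatorname{Var}(\tau\mid D).$$
This gives the first claim of the theorem for every $\varepsilon$. ∎

**Proof of Theorem 4.2.** The construction compares many equally good classifiers with one slightly better classifier. Du et al. (2026, Theorem 4) use the best of many options to obtain the same exponent for cross-validation.

Write $q=1-p$ and $z=z_{1-\alpha}$. Fix $\gamma\in(0,p)$ with $(q+2\gamma)(1-\delta/2)^2<q$. Put
$$h=(1-\delta/2)\,z/\sqrt q,\qquad N=\big\lceil e^{(p-\gamma)h^2/2}\big\rceil .$$
Let $o_*(1)$ denote a term that vanishes when $n\to\infty$ and then $\alpha\to0$.

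Under $P_0$, the coordinates of $W$ are independent fair Bernoulli variables. Under $P_j$, the mean of coordinate $j$ is raised to $1/2+h/(2\sqrt n)$. Let $\bar P$ be the average of the laws of $D$ under $P_1,\dots,P_N$.

By the central limit theorem, the probability under $P_j$ that ${\rm ERM}_m$ chooses $j$ tends to
$$\Pr\Big(\sqrt p\,h+Z_1>\max_{2\le i\le N}Z_i\Big),$$
where the $Z_i$ are independent standard normals. This is $1-o_*(1)$, because $\sqrt{2\log N}=\sqrt{p-\gamma}\,h+o_*(1)$.

The learning condition then forces the lottery to put expected weight $1-o_*(1)$ on $j$. By Markov's inequality,
$$\bar P\Big(\theta_{\hat\eta}-\tfrac12\ge(1-\delta/2)\frac h{2\sqrt n}\Big)=1-o_*(1).\tag{A.14}$$

The likelihood ratio of $\bar P$ against $P_0$ is $N^{-1}\sum_i{\rm LR}_i$, where ${\rm LR}_i$ is that of $P_i$. Under $P_j$, we have $\log{\rm LR}_j\leadsto h^2/2+hZ_1$, and every other ${\rm LR}_i$ has mean one. The likelihood ratio is therefore at most $e^{(q+2\gamma)h^2/2}$ with $\bar P$-probability $1-o_*(1)$.

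Under $P_0$, every lottery has accuracy $1/2$, so $P_0(\hat L>1/2)\le\alpha+o(1)$. Using $\alpha\le e^{-z^2/2}$ and the choice of $\gamma$,
$$\bar P(\hat L>1/2)\le\alpha\,e^{(q+2\gamma)h^2/2}+o_*(1)=o_*(1).$$
Combining this with (A.14), the gap $\theta_{\hat\eta}-\hat L$ is at least $(1-\delta/2)^2z/(2\sqrt{qn})$ with $\bar P$-probability $1-o_*(1)$. The claim follows because $(1-\delta/2)^2>1-\delta$ and $(n-m)/(qn)\to1$. ∎
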